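# Imbalanced Labels Make Deep Networks Linear: A Sharp Threshold and the Value of Self-Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Xu found that ignoring the labels during a first stage of training improves class-imbalanced learning, even without extra data. Their theory compares a linear classifier with an assumed self-supervised feature. It leaves open why a deep network would not learn that feature from the labels. We answer this question in their Gaussian model, for global minimizers of training with weight decay. Consider $n$ tail examples and $N$ head examples in dimension $d$, where $N$ may be far larger than $d$. (1) We find the sharp threshold, of order $n\log N\asymp d$, below which every minimum-norm ReLU network of any depth and width is exactly a linear classifier. When $n\log N=o(d)$, this also holds for cross-entropy with any class weights, margins and weight decay. (2) We compute the limiting maximum margin on both sides of the threshold. It does not depend on depth, and tail recall vanishes as long as $n=o(d)$. (3) We prove a separation on identical data: a label-free autoencoder takes the same supervised learner from balanced error $1/2-o(1)$ to $o(1)$.

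## 1 Introduction

Rare classes supply few training examples. The usual remedies change how the labels enter training, through class weights [4], class-dependent margins [3], or re-training of the last layer [10]. Yang and Xu [22] proposed withholding the labels at first. Self-supervised pre-training (SSP) on the imbalanced inputs improved each baseline they tried, and they attributed the gain to a "label bias" of supervised training.

Their supporting model has a tail class $\mathcal N(0,I_d)$ and a head class $\mathcal N(0,\beta I_d)$. Linear classifiers have constant error on it, while thresholding $|x|^2$ has error exponentially small in $d$. They assume that self-supervision delivers this feature. However, a small ReLU network can compute an equally good feature, and linear classifiers fail on this model whether or not the data are imbalanced. So the main question remains:

> *Why would a deep network that is given the labels miss a feature that can be learned without them?*

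We show that imbalance itself forces the network to be linear. A few tail examples can be separated from a huge head sample along the direction of their own sampling noise. Up to an explicit threshold, no use of depth or width fits the labels more cheaply. The first layer then has rank one, and the useful feature is absent from every hidden layer.

**Contributions.** **(i)** We locate the exact threshold for this collapse, simultaneously for all depths and for head samples of any subexponential size (Theorem 1). **(ii)** We determine the limiting maximum margin of deep ReLU networks, including the phase where the optimum is nonlinear (Theorem 2). **(iii)** We replace the assumed feature of [22] by an actual pretext task, and show that it reduces the error from chance to zero (Theorem 3). The main technical step is a formula for every dual weight of the imbalanced support vector machine, accurate uniformly over the sample (Proposition 4).

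## 2 Imbalanced Learning from Labels Alone

### 2.1 Theoretical Setting

**Data.** We observe independent tail examples $x_1,\dots,x_n\sim\mathcal N(0,I_d)$ and head examples $z_1,\dots,z_N\sim\mathcal N(0,\Sigma)$. For constants $0<\tau\le\beta$, we assume $\tau I\preceq\Sigma\preceq\beta I$ and $\operatorname{tr}\Sigma/d\to\tau$. The main example is
$$\Sigma=I+(\beta-1)P,\qquad \beta>1,\tag{1}$$
where $P$ is an unknown orthogonal projection of rank $k$. The case $k=d$ is the model of [22], with $\tau=\beta$. If $k=o(d)$, the same mixture is hidden among uninformative directions, and $\tau=1$. The *balanced error* is the average of the two class-wise test errors.

Let $\rho=N/n$ be the imbalance ratio. In Sections 2 and 3, $d\to\infty$ and
$$n\to\infty,\qquad n=o(d),\qquad \rho\to\infty,\qquad \log N=o(d).$$
We assume that the first two limits below exist in $[0,\infty]$, and define
$$\varphi=\lim\sqrt{\frac{2n\log n}{d}},\qquad \theta=\lim\sqrt{\frac{2\tau n\log\rho}{d}},\qquad \psi=\sqrt{\theta^2+\tau\varphi^2},\qquad R=\sqrt{\frac dn}.$$

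**Networks.** With $\sigma(t)=\max(t,0)$, a network of depth $L\ge2$ is
$$f(x)=W_L\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_L .$$
It has arbitrary finite widths and predicts "tail" when $f(x)\ge0$. Write $\|f\|=\prod_l\|W_l\|_F$ and $\operatorname{gap}(f)=\min_if(x_i)-\max_jf(z_j)$.

**Training.** Biases are not penalized. The first objective is cross-entropy with class weights $\omega_\pm>0$, class margins $\gamma_\pm\in\mathbb R$ and weight decay $\lambda>0$:
$$\omega_+\sum_i\log\big(1+e^{\gamma_+-f(x_i)}\big)+\omega_-\sum_j\log\big(1+e^{\gamma_-+f(z_j)}\big)+\lambda\sum_l\|W_l\|_F^2.\tag{CE}$$
The second is the maximum-margin problem, which describes vanishing weight decay [21]. For $\gamma_\pm>0$ it reads
$$\min\ \sum_l\|W_l\|_F^2\quad\text{subject to}\quad f(x_i)\ge\gamma_+,\ \ f(z_j)\le-\gamma_-\ \text{ for all }i,j.\tag{MM}$$
Rescaling the layers and shifting $b_L$ shows that a minimizer of (MM) maximizes $\operatorname{gap}(f)/\|f\|$ and has gap $\gamma_++\gamma_-$. Throughout, "minimizer" means global minimizer.

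### 2.2 The Collapse Threshold

Call a network *collapsed* along a unit vector $u$ if every row of $W_1$ is a multiple of $u$ and $f(x)$ is a nondecreasing function of $\langle u,x\rangle$. Such a network is a linear classifier on all of $\mathbb R^d$.

**Theorem 1.** *Suppose $\varphi<\infty$ and $\theta<1$, and let $\kappa=\max\{1+\varphi,\ \psi-\theta\}$. With probability tending to one, the following hold simultaneously for all depths, widths and hyperparameters.*

*(a) If $\kappa<2(1-\theta)^2$, every minimizer of (MM) is collapsed.*

*(b) If $\kappa>2(1-\theta)^2$ and the first layer has at least two units, no minimizer of (MM) is collapsed.*

*(c) If $n\log N=o(d)$, every minimizer of (CE) is collapsed.*

*In (a) and (c), every classifier that is a function of the learned hidden layers has balanced error at least $\frac12-\frac12\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(0,\tau)\big)-o(1)$, where $\mathrm{TV}$ is total variation distance.*

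**Interpretation.** (1) *The linear baseline of [22] is what deep training returns.* The classes are centered, so a collapsed network has balanced error at least $1/4$ at every decision threshold. For example, with $\Sigma=4I$ and $N=d^2$, collapse ends at $n\sim d/(128\log d)$.

(2) *Head labels count only logarithmically.* When $\varphi=0$, the threshold is
$$n\log\rho\sim\frac{3-2\sqrt2}{4\tau}\,d .$$
The left side is asymptotically $\log\binom{n+N}{n}$, the entropy of the label vector. This entropy, rather than the sample size, decides whether the network becomes nonlinear.

(3) *The usual remedies cannot undo the collapse.* Part (c) allows weights and margins to be tuned on the data. In model (1) with $k=o(d)$, the representation is asymptotically useless, even if a new classifier is trained on it with unlimited balanced data.

## 3 A Closer Look beyond the Threshold

Past the threshold, the network uses its nonlinearity. To see what this buys, let $\Gamma$ be the supremum of $\operatorname{gap}(f)/\|f\|$ over a given architecture.

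**Theorem 2.** *The following hold uniformly over all architectures whose first layer has at least $n$ units.*

*(a) If $\varphi<\infty$, then in probability*
$$\frac{\Gamma}{R}\longrightarrow G(\theta)=\begin{cases}1-\theta,&0\le\theta\le1-1/\sqrt2,\\[3pt] \dfrac1{2\sqrt{\theta(2-\theta)}},&1-1/\sqrt2\le\theta\le1,\\[9pt] 1/2,&1\le\theta\le\infty.\end{cases}$$

*(b) For all values of $\varphi$ and $\theta$, with probability tending to one, every minimizer of (MM) satisfies*
$$\mathbb P_{x\sim\mathcal N(0,I)}\big(f(x)\ge0\big)\le C_\beta\Big(1+\frac{\gamma_+}{\gamma_-}\Big)^2\Big(\frac nd+\frac1\rho\Big).$$

**Interpretation.** (1) *Depth does not improve the limiting margin.* Two layers attain $G(\theta)$. The best linear margin is $(1-\theta)_+R+o(R)$, so nonlinearity gives a leading-order gain exactly when $\theta>1-1/\sqrt2$.

(2) *The nonlinearity is spent on memorization.* The optimal construction assigns each tail example a random pattern of active units. For fixed margins, almost every new tail example is misclassified as long as $n=o(d)$.

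## 4 Imbalanced Learning after Self-Supervision

We now work in model (1). The pretext task is reconstruction of the same $n+N$ inputs, without labels. Fix $\mu\in(1,\beta)$, and let $Q,B\in\mathbb R^{d\times d}$ minimize
$$\frac1{n+N}\sum_{x\in\{x_i\}\cup\{z_j\}}|x-BQx|^2+\mu\big(\|Q\|_F^2+\|B\|_F^2\big).\tag{SSP}$$
The encoder $Q$ is then frozen.

**Theorem 3.** *In model (1), let $k\to\infty$ and $\log N=o(d)$. In (a) and (b), assume also $N/d^2\to\infty$ and $\rho\to\infty$. In (b) and (c), fix $L$ and $\gamma_\pm>0$, let the first layer have at least $2k$ units, and assume $\log N=o(k)$. With probability tending to one:*

*(a) For any $n\ge1$, thresholding $|Qx|^2$ at the midpoint of its two class averages on the training set has balanced error $e^{-\Omega(k)}$.*

*(b) If $n/k\to\infty$, every minimizer of (MM) trained on the codes $Qx_i,Qz_j$ has balanced error $o(1)$.*

*(c) If $N\ge n$ and $n/d\to\infty$, every minimizer of (MM) trained on the raw inputs has balanced error $o(1)$.*

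**Interpretation.** (1) *Pre-training can make the largest possible difference.* Take $k\approx d^{1/4}$, $n\approx d^{1/2}$ and $N=d^3$. By Theorem 1, every minimizer of (CE) or (MM) has balanced error $1/2-o(1)$, whatever classifier is later fitted to its features. After (SSP), the same learner (MM) on the same examples has error $o(1)$.

(2) *The scarcity of the tail causes the failure.* By (c), supervised training succeeds on a balanced sample of the same total size. Together with Theorem 2(b), this places the number of tail labels that (MM) needs at order $d$.

(3) *The assumed feature can be learned.* For $k=d$, the proof gives $|Qx|^2=(1-\mu/\beta+o(1))|x|^2$. This is the representation postulated in [22], and it needs only one tail label.

## 5 Related Work

**Imbalanced Learning and Self-Supervision.** The closest separation is due to Liu, HaoChen, Gaidon and Ma [13]. In a three-class example with at most $d^{1/5}$ rare samples, they show that a supervised two-layer *linear* network misses a direction that self-supervision learns from the frequent classes. Our hidden-subspace model uses their idea that the head can reveal features needed for the tail. Our lower bounds cover nonlinear networks of every depth and reach a sharp threshold. Sagawa et al. [18] argued that minimum-norm linear models prefer to memorize minorities. The minority collapse of Fang et al. [7] is a different effect, in which several tail classes merge in a model with freely chosen features.

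**Structure of Trained Networks.** Frei et al. [8] prove that two-layer leaky ReLU networks have linear decision boundaries on nearly orthogonal data. They cover all KKT points, which we do not, but for Gaussian inputs they require $d=\tilde\Omega((n+N)^2)$. Related two-layer results assume orthogonally separable [17] or symmetric [14] data. Ergen and Pilanci [6] solve deep problems by duality for whitened or rank-one data. Timor et al. [19] prove approximate low rank for sufficiently deep networks. These results give neither a sharp threshold nor the maximum margin in our regime $N\gg d$.

**Proof Techniques.** Our certificate combines a dual-feasibility argument, as in [6], with layer-by-layer norm bounds from [15, 9]. The convex-hull description of the SVM and its capped version appear in [2]. Proposition 4 is in the spirit of leave-one-out analysis [5]. The scale $2n\log n/d$ also governs support vector proliferation [1]. The solution of (SSP) is known [11].

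## 6 Conclusion

In the model of Yang and Xu, label bias has an exact form. With few tail labels, optimal deep networks keep a single direction of noise. Past a sharp threshold they memorize nonlinearly, and they generalize only once the number of tail labels reaches order $d$. A label-free first stage avoids this failure on the same data.

The results concern two Gaussian classes, global minimizers and a frozen encoder. They do not describe early stopping or fine-tuning, and the threshold constant is proved sharp only for (MM).

## Broader Impact

A network can fit a very large dataset perfectly while retaining almost no information about its rare class. Where that class matters, as in medical screening, it should be evaluated separately on held-out examples. Our asymptotic constants are not sample-size recommendations.

# Appendices

Random $o(\cdot)$ and $O(\cdot)$ estimates hold with probability tending to one, uniformly over the examples. For matrices, $\|\cdot\|$ is the operator norm. We use the following standard facts [12, 20].

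- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- A matrix with $m$ independent $\mathcal N(0,\Sigma')$ rows has expected norm at most $\sqrt{\operatorname{tr}\Sigma'}+\sqrt{m\|\Sigma'\|}$. Its empirical second moment is within $O(\|\Sigma'\|(\sqrt{d/m}+d/m))$ of $\Sigma'$.
- If $n=o(d)$, all singular values of the $n\times d$ matrix $\mathbf X$ of tail examples are $(1+o(1))\sqrt d$.

## A Proof of Theorem 1

### A.1 A Certificate Valid at Every Depth

**Lemma 1.** *Let $\nu$ be a seminorm on functions that vanishes on constants and satisfies $\nu(\sigma\circ g)\le\nu(g)$. If $w_r$ are the rows of $W_1$, then*
$$\nu(f)\le\Big(\sum_r\nu(\langle w_r,\cdot\rangle)^2\Big)^{1/2}\prod_{l\ge2}\|W_l\|_F .$$

*Proof.* Let $s_l$ be the vector of seminorms of the pre-activations in layer $l$. Then $(s_{l+1})_r\le\sum_{r'}|(W_{l+1})_{rr'}|(s_l)_{r'}$, so $|s_{l+1}|\le\|W_{l+1}\|_F|s_l|$. ∎

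Given probability vectors $p$ and $q$, draw $X=x_i$ with probability $p_i$ and, independently, $Z=z_j$ with probability $q_j$. Since $\sigma$ is nondecreasing and 1-Lipschitz, Lemma 1 applies to
$$\nu(g)=\max\big\{\mathbb E(g(X)-g(Z))_+,\ \mathbb E(g(Z)-g(X))_+\big\}.\tag{2}$$
Put $\delta=\mathbb E(X-Z)$, $D=|\delta|$ and $u=\delta/D$. We call $\langle u,x\rangle$ the *score* of $x$. Define
$$\Delta=\min_{i,j}\langle u,x_i-z_j\rangle,\qquad V=\max_{v\perp u,\ |v|=1}\mathbb E\langle v,X-Z\rangle^2 .$$

**Lemma 2.** *If $\Delta>0$ and $V\le2\Delta^2$, every network with $\mathbb E[f(X)-f(Z)]\ge D\|f\|>0$ is collapsed along $u$.*

*Proof.* Let $Y=X-Z$, and let $\mathcal E$ be an event of probability $1-\pi$. The component of $\mathbb E[Y1_{\mathcal E}]$ along $u$ lies in $[0,D-\pi\Delta]$. The part of $Y$ orthogonal to $u$ is centered, so by Cauchy–Schwarz the remaining component has squared length at most $\pi(1-\pi)V$. Since $D\ge\Delta$,
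$$|\mathbb E[Y1_{\mathcal E}]|^2\le(D-\pi\Delta)^2+2\pi(1-\pi)\Delta^2\le D^2-\pi^2\Delta^2 .$$
Taking $\mathcal E=\{\pm\langle w,Y\rangle>0\}$ gives $\nu(\langle w,\cdot\rangle)\le D|w|$, with equality only for multiples of $u$. The hypothesis gives $\nu(f)\ge D\|f\|$. By Lemma 1, every row of $W_1$ is therefore a multiple of $u$.

Write $W_1=au^\top$ and $f(x)=F(\langle u,x\rangle)$. The slope of $F$ is the sum of the weight products along the active paths. The absolute values of all path products sum to at most $\|f\|$. Since $\langle u,Y\rangle>0$, the hypothesis forces $F'=\|f\|$ on some interval. Hence no path product is negative, and $F$ is nondecreasing. ∎

### A.2 Geometry of the Sample

Let $\bar x$ and $\bar z$ be the class sample means, and let $u_0=\bar x/|\bar x|$. The vector $u_0$ is uniform on the sphere, and independent of the head and of the differences $x_i-\bar x$. Also $|(\Sigma-\tau I)u_0|^2\le\beta\,u_0^\top(\Sigma-\tau I)u_0$, and the mean of the right side tends to zero. Gaussian concentration and union bounds give
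$$\begin{gathered}|\bar x|=R+o(R),\quad|\bar z|=o(R),\quad|\Sigma u_0-\tau u_0|=o(1),\quad \tfrac1n\textstyle\sum_i\langle u_0,x_i-\bar x\rangle^2=O(1),\\ |x_i|^2=(1+o(1))d,\quad|z_j|^2=(\tau+o(1))d,\quad|\langle x_i,z_j\rangle|=O(\sqrt{d\log N}).\end{gathered}\tag{3}$$
If $\varphi,\theta<\infty$, then $\log(Nd)=O(R^2)$, because $d=nR^2$. In that case the asymptotics of Gaussian maxima give
$$\max_i\pm\big(\langle u_0,x_i\rangle-R\big)=(\varphi+o(1))R,\qquad\max_j\pm\langle u_0,z_j\rangle=(\psi+o(1))R.\tag{4}$$

**Lemma 3.** *Part (a) holds for all $\varphi,\theta$. Parts (b)–(d) hold when $\varphi,\theta<\infty$, uniformly over the weights, sets and vectors involved.*

*(a) There is a set $S$ of head indices with $|S|/n\to\infty$ and*
$$\max_{|w|=1}\frac1{|S|}\sum_{j\in S}\big\langle w,\ z_j-\min(\theta,1)Ru_0\big\rangle^2=o(R^2).$$

*(b) Fix $K$. If $p,q$ are probability vectors with entries at most $K/n$, then $\sum_ip_i\langle u_0,x_i\rangle=R+o(R)$ and $\sum_jq_j\langle u_0,z_j\rangle\le\theta R+o(R)$.*

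*(c) If $|H|=o(n)$ and $|v|=1$, then $\sum_i\langle v,x_i\rangle^2+\tau^{-1}\sum_{j\in H}\langle v,z_j\rangle^2\le(1+o(1))d$.*

*(d) Fix $\varepsilon\in(0,1)$, and let $u=u_0+o(1)$ be a unit vector. Suppose $0\le q_j\le\varepsilon/n$, $\sum_jq_j\le1$, and $\sum_jq_j\langle u,z_j\rangle^2\ge(\theta^2-o(1))R^2$. Then $\sum_jq_j\langle v,z_j\rangle^2\le(C\sqrt\varepsilon+o(1))R^2$ for all unit $v\perp u$, with $C$ independent of $\varepsilon$.*

*Proof.* Condition on $u_0$ in (a) and (b), and write $\tau_0=u_0^\top\Sigma u_0=\tau+o(1)$.

(a) If $\theta=0$, take all head indices. Their second moment has norm $O(1+d/N)=o(R^2)$.

Otherwise fix $0<t<\min(\theta,1)$ and let $S=\{j:tR\le\langle u_0,z_j\rangle\le tR+1\}$. Its size is binomial with mean $n\rho\exp(-(t^2+o(1))R^2/2\tau)$, so $|S|/n\to\infty$. Write $z_j=\langle u_0,z_j\rangle\Sigma u_0/\tau_0+r_j$. The $r_j$ are independent of $S$ and are Gaussian with covariance at most $\beta I$. Their second moment over $S$ has norm $O(1+d/|S|)=o(R^2)$. Finally, $\Sigma u_0/\tau_0=u_0+o(1)$. Let $t$ increase sufficiently slowly to $\min(\theta,1)$.

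(b) The first claim follows from (3). For the second, put $t=\sqrt{2\tau_0\log\rho}=\theta R+o(R)$. The sum is at most $t+\frac Kn\sum_j(\langle u_0,z_j\rangle-t)_+$, and the last term has expectation $O(1)$.

(c) For a fixed $H$, stack the rows $x_i$ and $z_j/\sqrt\tau$. Adding independent noise so that all rows have covariance $\Sigma/\tau\succeq I$ can only increase the expected norm. That expectation is thus at most $(1+o(1))\sqrt d$. A union bound over all sets of size at most $m_0=o(n)$ adds $O(\sqrt{m_0\log N})=o(\sqrt d)$.

(d) Write $z_j=\Sigma^{1/2}g_j$ and $m=\lfloor n/\varepsilon\rfloor$. For an $m$-set $J$, consider the maximum of $\big(\sum_{j\in J}\langle a,g_j\rangle^2+\langle b,g_j\rangle^2\big)^{1/2}$ over orthonormal $a,b$. It is 1-Lipschitz, with mean at most $\sqrt2(\sqrt d+\sqrt m)$. Apply concentration with deviation $\sqrt{2m\log(e^2N/m)}$, and take a union bound over the at most $(eN/m)^m$ sets. The vector $q$ is dominated by a mixture of uniform distributions on $m$-sets. Hence, for all orthonormal $a,b$,
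$$\sum_jq_j\big(\langle a,g_j\rangle^2+\langle b,g_j\rangle^2\big)\le\big(\theta/\sqrt\tau+\sqrt{2\varepsilon}+o(1)\big)^2R^2 .$$
Take $a$ proportional to $\Sigma^{1/2}u$. Its contribution is at least $(\theta^2/\tau-o(1))R^2$, so every unit $b\perp a$ contributes at most $(C\sqrt\varepsilon+o(1))R^2$. For unit $v\perp u$, the vector $\Sigma^{1/2}v$ has bounded length. Its component along $a$ is $o(1)$, since $\langle v,\Sigma u\rangle=\langle v,(\Sigma-\tau I)u\rangle=o(1)$. ∎

### A.3 The Dual Weights

For $c\in(0,\infty]$ let $\Omega_c(p)=\sum_i\big[p_i\log p_i+(c-p_i)\log(1-p_i/c)\big]$, extended by continuity. For $s\ge0$, consider the convex problem
$$\min_{p,q}\ \tfrac12|\delta|^2+s\big(\Omega_{c_+}(p)+\Omega_{c_-}(q)\big)\tag{5}$$
over probability vectors with $p_i\le c_+$ and $q_j\le c_-$. We need two cases.

- **Case I:** $s=0$, $c_\pm=\infty$, $\varphi<\infty$ and $\theta<1$.
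- **Case II:** $\varphi=\theta=0$, with arbitrary $s>0$ and arbitrary feasible $c_\pm$.

Case I finds the closest points of the two convex hulls. Its optimality conditions say that tail examples with $p_i>0$ have the minimal tail score $m_+$, and head examples with $q_j>0$ have the maximal head score $m_-$. Moreover, $D=m_+-m_-=\Delta$ is the largest gap of a linear function of unit norm.

**Proposition 4.** *In both cases, uniformly over the parameters and over all minimizers of (5),*
$$u=u_0+o(1),\qquad\min_i\langle u,x_i\rangle=R+o(R),\qquad\max_j\langle u,z_j\rangle=\theta R+o(R),\qquad V\le(\kappa+o(1))R^2 .$$
*In Case I, uniformly in $i$ and $j$,*
$$np_i=\Big(2-\frac{\langle u_0,x_i\rangle}R\Big)_++o(1),\qquad\tau nq_j=\Big(\frac{\langle u_0,z_j\rangle}R-\theta\Big)_++o(1).\tag{6}$$

*Proof.* Temporarily add the constraints $p_i,q_j\le K/n$, where $K=3+\varphi+\psi/\tau$. Let $(p,q)$ be any minimizer of this capped problem.

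**Step 1: the direction.** In Case I, compare with $p$ uniform and $q$ uniform on the set $S$ of Lemma 3(a). In Case II, compare with the two uniform vectors, which minimize the penalty by symmetry and convexity. In either case $D\le(1-\theta+o(1))R$. Lemma 3(b) gives $\langle u_0,\delta\rangle\ge(1-\theta-o(1))R$. Thus
$$D=(1-\theta+o(1))R,\qquad u=u_0+o(1).$$

**Step 2: each example moves its own score in proportion to its weight.** We claim that
$$\langle u,x_i\rangle=\langle u_0,x_i\rangle+(np_i-1)R+o(R),\qquad\langle u,z_j\rangle=\langle u_0,z_j\rangle-\tau nq_jR+o(R).\tag{7}$$

*Discretization.* The penalty is 1-strongly convex in $\ell_1$. For $s\ge d^{20}$, comparison with uniform weights shows that $p$ and $q$ are within $d^{-9}$ of uniform in $\ell_1$. So (7) for $s>d^{20}$ follows from the case $s=d^{20}$, and we may assume $s\le d^{20}$.

Choose one example, freeze its weight at its optimal value $t$, and drop its own penalty term and caps. The optimal $\delta$ does not change. Let $\eta=d^{-50}$. Round $s$ and $t$ up to multiples of $\eta$. Round each $c_\pm$ up to a power of $1+\eta$, or to $\infty$ if it exceeds $1/\eta$. Since $c_\pm\ge1/N$ and $\log N\le d$, each example has only $d^{O(1)}$ possible rounded problems, indexed by a deterministic set.

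Before and after rounding, the feasible sets are nonempty boxes with sum constraints. Clipping and redistributing mass shows that they are within $O(\eta)$ of each other in $\ell_1$. Such a move, together with the rounding of $c_\pm$, changes the penalty by $O(\eta\log(N/\eta))$. Corresponding objective values therefore differ by $O(d^{-29})$. By strong convexity in $\delta$, the optimal direction $u'$ of the rounded problem satisfies $|u'-u|=O(d^{-10})$.

*A head example.* Fix $j$ and a rounded problem with $q_j=t=O(1/n)$. Set
$$v=\bar x-tz_j,\qquad\zeta=z_j+nt\Sigma\bar x .$$
These vectors are jointly Gaussian with cross-covariance $-t\Sigma+t\Sigma=0$, so they are independent. In this problem,
$$\delta=v+\sum_ip_i(x_i-\bar x)-\sum_{j'\ne j}q_{j'}z_{j'} .$$
Hence $u'$ and $\hat v=v/|v|$ are functions of variables that are jointly independent of $\zeta$. The covariance of $\zeta$ has bounded norm. A union bound over all $j$ and all rounded problems gives
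$$|\langle u'-\hat v,\zeta\rangle|\le C|u'-\hat v|\sqrt{\log(Nd)}=O(R)\,|u'-\hat v| .$$

Now use the rounded problem obtained from $(p,q)$. We have $t|z_j|=O(R/\sqrt n)$, so both $\hat v$ and $u'$ equal $u_0+o(1)$. Also $|\zeta-z_j|=O(R)$. Therefore
$$\langle u,z_j\rangle=\langle\hat v,z_j\rangle+o(R)=\frac{\langle\bar x,z_j\rangle-t|z_j|^2}{|v|}+o(R).$$
By (3), (4) and $d=nR^2$, this is the second identity in (7).

*A tail example.* Fix $p_i=t$. Let $\bar x_{-i}$ be the mean of the other tail examples, and let $y=x_i-\bar x_{-i}$. Then $y$ is independent of $\bar x$ and has covariance $\frac n{n-1}I$. Set
$$v=\bar x+(t-1/n)y,\qquad\zeta=y-\tfrac{n(nt-1)}{n-1}\,\bar x .$$
Again the cross-covariance vanishes. Now $\delta=v+\sum_{i'\ne i}p_{i'}(x_{i'}-\bar x_{-i})-\sum_jq_jz_j$, so $u'$ and $\hat v$ are independent of $\zeta$. The same argument yields
$$\langle u,y\rangle=\langle\hat v,y\rangle+o(R)=\langle u_0,y\rangle+(nt-1)R+o(R).$$
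Substituting $x_i=\bar x+(1-1/n)y$ completes the proof of (7).

**Step 3: removing the caps.** Moving a little mass from a larger weight to a smaller one in the same class is feasible and does not increase the penalty. Optimality therefore implies that some tail example has both the largest weight and the lowest score. That score is at most $\langle u,\bar x\rangle=R+o(R)$. Likewise, some head example has both the largest weight and the highest score, which is at least $\langle u,\bar z\rangle=o(R)$. By (4) and (7),
$$n\max_ip_i\le1+\varphi+o(1),\qquad\tau n\max_jq_j\le\psi+o(1).\tag{8}$$
So the added caps are inactive at every capped minimizer. By convexity, the capped and uncapped problems have the same minimizers.

In Case II, apply (7) to these two extreme examples. Since $n\max_ip_i\ge1$ and $\varphi=\psi=0$, their scores are $R+o(R)$ and $o(R)$.

In Case I, $|\sum_ip_ix_i|\le\|\mathbf X\|\sqrt{K/n}=O(R)$. Step 1 and Lemma 3(b) then give $m_+=\langle u,\sum_ip_ix_i\rangle=R+o(R)$ and $m_-=m_+-D=\theta R+o(R)$. Insert into (7) the conditions $\langle u,x_i\rangle\ge m_+$ and $\langle u,z_j\rangle\le m_-$, which are equalities at positive weights. This proves (6).

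**Step 4: the variance.** By (4), (6) and (8), all $np_i$ and $\tau nq_j$ are at most $\kappa+o(1)$. Fix $\varepsilon\in(0,1)$ and let $H=\{j:q_j>\varepsilon/n\}$.

In Case II, $H$ is empty. In Case I, (6) shows that every $j\in H$ has $\langle u_0,z_j\rangle\ge(\theta+\tau\varepsilon/2)R$. Given $u_0$, the expected number of such indices is $ne^{-\Omega(R^2)}$. Thus $|H|=o(n)$ and $\sum_{j\in H}q_j=o(1)$. The weights outside $H$ satisfy the hypothesis of Lemma 3(d): in Case I they lie on examples of score $m_-$, and in Case II $\theta=0$.

For unit $v\perp u$, the variable $\langle v,X-Z\rangle$ is centered. By independence and Lemma 3(c,d),
$$\mathbb E\langle v,X-Z\rangle^2\le\sum_ip_i\langle v,x_i\rangle^2+\sum_jq_j\langle v,z_j\rangle^2\le\big(\kappa+C\sqrt\varepsilon+o(1)\big)R^2 .$$
Since $\varepsilon$ is arbitrary, the proposition follows. ∎

### A.4 Completing the Proof

With large enough biases, a chain of single units reproduces any affine function $\langle w,\cdot\rangle+b$ on the training set. It can be chosen with $\|W_l\|_F=|w|^{1/L}$ for every $l$.

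**Part (a).** Use Case I. Proposition 4 gives $\Delta=(1-\theta+o(1))R$ and $V<2\Delta^2$. Comparison with a chain shows that a minimizer of (MM) has $\operatorname{gap}(f)\ge D\|f\|$. Lemma 2 applies.

**Part (c).** Here $\varphi=\theta=0$ and $\kappa=1$. Let $f$ minimize (CE), and put $M=\|f\|$. If $M=0$, then $f$ is constant and optimality forces all weights to vanish. So assume $M>0$.

Let $\mathcal L$ be the data term of (CE), and let $g=\langle w,\cdot\rangle+b$ minimize it subject to $|w|\le M$. Stationarity in $b$ says that the two families
$$\frac{\omega_+}{1+e^{g(x_i)-\gamma_+}},\qquad\frac{\omega_-}{1+e^{-g(z_j)-\gamma_-}}$$
have a common sum $A>0$. Write them as $Ap_i$ and $Aq_j$. By (4), $u_0$ separates the two classes, so $\delta\ne0$. Stationarity in $w$ then gives $w=Mu$.

Since $\partial_i\Omega_c(p)=\log\frac{p_i}{1-p_i/c}$, the pair $(p,q)$ satisfies the optimality conditions of (5) with $s=D/M$ and $c_\pm=\omega_\pm/A$. Case II of Proposition 4 gives $\Delta>0$ and $V<2\Delta^2$.

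By the AM–GM inequality, the chain representing $g$ has no larger weight penalty than $f$. Hence $\mathcal L(f)\le\mathcal L(g)$. On the other hand, convexity of the loss gives
$$\mathcal L(f)\ge\mathcal L(g)+A\big(MD-\mathbb E[f(X)-f(Z)]\big).$$
So $\mathbb E[f(X)-f(Z)]\ge MD$, and Lemma 2 applies.

**The error bound.** In (a) and (c), the hidden layers are functions of $\langle u,x\rangle$, where $u=u_0+o(1)$. The two test distributions of this score are $\mathcal N(0,1)$ and $\mathcal N(0,\tau+o(1))$. The stated bound is their balanced Bayes error.

**Part (b).** Use Case I. A collapsed network has gap at most $D\|f\|$, because its outer function is nondecreasing and $\|f\|$-Lipschitz. It suffices to construct a network with a larger ratio.

Suppose first that $1+\varphi>2(1-\theta)^2$. Let $i$ minimize $\langle u_0,x_i\rangle$. By (6), $np_i=1+\varphi+o(1)$ for every minimizer of (5). Put
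$$t=\frac{1+\varphi}{nD},\qquad w=u-t\big(x_i-\langle u,x_i\rangle u\big).$$
By (3) and (7),
$$\langle w,\delta\rangle=D,\quad|w|=1+\tfrac12t^2d+o(1/n),\quad\langle w,x_i\rangle=m_+-td+o(R),\quad\langle w,z_j\rangle=\langle u,z_j\rangle+o(R).$$
Let $b$ be the minimum of $\langle w,z_j\rangle$ over the head examples of score $m_-$, so that $b=m_-+o(R)$. Define $h(x)=\max\{\langle w,x\rangle,b\}$. For every minimizer of (5), $h$ agrees with $\langle w,\cdot\rangle$ on the support of $q$. Using $p_i=tD+o(1/n)$,
$$\mathbb E[h(X)-h(Z)]-D|w|\ \ge\ p_i(td-D)-\tfrac12Dt^2d+o(R/n)\ =\ tD\Big(\frac{td}2-D\Big)+o(R/n).\tag{9}$$
This is positive, because $td/(2D)\to(1+\varphi)/(2(1-\theta)^2)>1$.

If instead $\psi-\theta>2(1-\theta)^2$, exchange the roles of the classes. Let $j$ maximize $\langle u_0,z_j\rangle$, and take $t=(\psi-\theta)/(\tau nD)$ and $w=u+t(z_j-\langle u,z_j\rangle u)$. Let $h=\min\{\langle w,\cdot\rangle,b\}$, where $b$ is the maximum of $\langle w,x_i\rangle$ over the tail examples of score $m_+$. Then (9) holds with $q_j$ and $\tau d$ in place of $p_i$ and $d$, and it is again positive.

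For the fixed sample, the minimax theorem gives
$$\max_{|w'|\le1}\operatorname{gap}\big(\langle w',\cdot\rangle+\varepsilon h\big)=\min_{p,q}\big\{|\delta|+\varepsilon\,\mathbb E[h(X)-h(Z)]\big\}.$$
As $\varepsilon\downarrow0$, every limit point of the minimizers on the right minimizes (5). By (9), the value exceeds $D(1+\varepsilon|w|)$ for small $\varepsilon$. On the training set, the function on the left is represented by two first-layer units followed by a chain. Balancing the incoming and outgoing weights of those two units gives $\|f\|\le1+\varepsilon|w|$. Thus $\operatorname{gap}(f)/\|f\|>D$. ∎

## B Proof of Theorem 2

Put $a=(1-\theta)_+$. Elementary calculus gives
$$G(\theta)=\max_{0\le m\le1}\tfrac12\Big(ma+\sqrt{m^2a^2+1-m^2}\Big),\tag{10}$$
with maximizer $m=\min\{1,a/\sqrt{1-a^2}\}$.

**Upper bound.** Use the seminorm (2), with $X$ uniform on the tail and $Z$ uniform on the set $S$ of Lemma 3(a). Let $|w|=1$ and $m=\langle w,u_0\rangle$. By (3) and Lemma 3(a), up to an error of $L^2$ norm $o(R)$,
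$$\langle w,X-Z\rangle=maR+\langle w-mu_0,\ X-\bar x\rangle .$$
The last term is centered, with variance at most $(1-m^2)\|\mathbf X\|^2/n$. For any random variable $\xi$, $\mathbb E\xi_+\le\frac12\big(\mathbb E\xi+\sqrt{\mathbb E\xi^2}\big)$. So (10) gives $\nu(\langle w,\cdot\rangle)\le(G(\theta)+o(1))R$. By Lemma 1, at every depth,
$$\operatorname{gap}(f)\le\nu(f)\le(G(\theta)+o(1))R\,\|f\| .$$

**Lower bound.** Let $m$ attain (10), and put $c=\sqrt{m^2a^2+1-m^2}$. Independently of the data, draw an $n\times n$ matrix $T$ with independent entries in $\{-c,c\}$ of mean $ma$. Their variance is $1-m^2$. Define
$$\Xi=R\,(T-\mathbb ET)(\mathbf X\mathbf X^\top)^{-1}\mathbf X,$$
with rows $\xi_r$. A square matrix with bounded, independent, centered entries has norm $O(\sqrt n)$ [20]. Therefore
$$\langle\xi_r,x_i\rangle=R(T_{ri}-ma),\qquad\|\Xi\|_F^2\le n(1-m^2+o(1)),\qquad\|\Xi\|=O(1).$$
With $u$ from Case I, set
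$$f(x)=\frac1n\sum_{r=1}^n\sigma\Big(m\big(\langle u,x\rangle-\theta R\big)+\langle\xi_r,x\rangle\Big).$$
When $\theta\ge1$, we have $m=0$ and omit the term containing $u$.

Since $|\sum_r\xi_r|=O(\sqrt n)$, the first layer has squared Frobenius norm at most $(1+o(1))n$. Thus $\|f\|\le1+o(1)$. Proposition 4, Hoeffding's inequality and a union bound give, for all $i$,
$$f(x_i)\ge\frac Rn\sum_r(T_{ri})_+-o(R)=\frac{ma+c}2R-o(R).$$
The matrix $\Xi$ is independent of the head. By Proposition 4 and Gaussian concentration, for all $j$,
$$f(z_j)\le o(R)+|\Xi z_j|/\sqrt n=o(R)+O\big(1+\sqrt{(\log N)/n}\big)=o(R).$$
Appending a chain gives the same ratio at every depth. This proves (a).

**Tail recall.** The construction with $m=0$ does not use Proposition 4. It gives $\Gamma\ge(\frac12-o(1))R$ for all $\varphi$ and $\theta$. A minimizer of (MM) therefore has $\|f\|\le3(\gamma_++\gamma_-)/R$.

Let $x$ be a new tail example, and let $Z$ be uniform on the head training set. Apply Lemma 1 to $\nu(g)^2=\mathbb E(g(x)-g(Z))^2$, for which $\nu(\langle w,\cdot\rangle)^2\le C_\beta(1+d/N)|w|^2$. Since $f(Z)\le-\gamma_-$,
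$$\gamma_-^2\,\mathbb P(f(x)\ge0)\le\nu(f)^2\le9C_\beta(\gamma_++\gamma_-)^2\,\frac nd\Big(1+\frac dN\Big).$$
This proves (b). ∎

## C Proof of Theorem 3

**The encoder.** Let $\hat\Sigma$ be the second moment of the pooled inputs. Given $C=BQ$, the minimum of $\|Q\|_F^2+\|B\|_F^2$ is twice the nuclear norm $\|C\|_*$, and it is attained only if $Q^\top Q=(C^\top C)^{1/2}$ [16, 11]. So $C$ minimizes the strictly convex function
$$\operatorname{tr}\big((I-C)\hat\Sigma(I-C)^\top\big)+2\mu\|C\|_* .$$
The matrix $C=(I-\mu\hat\Sigma^{-1})_+$ satisfies the optimality condition $(I-C)\hat\Sigma\in\mu\,\partial\|C\|_*$. Hence $Q=UC^{1/2}$ for an orthogonal matrix $U$.

We have $\mathbb E\hat\Sigma=I+(\beta'-1)P$ with $\beta'\to\beta$, and $\|\hat\Sigma-\mathbb E\hat\Sigma\|=O(\sqrt{d/N})$. Put $c=\sqrt{1-\mu/\beta'}$. The Weyl and Davis–Kahan inequalities [20] give $\|Q-cUP\|=O(\sqrt{d/N})$. Since $N/d^2\to\infty$,
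$$|Qx-cUPx|=o(1)\quad\text{uniformly over }|x|\le2\sqrt{\beta d}.\tag{11}$$
This ball contains every training example, and all but $e^{-\Omega(d)}$ of each test distribution.

**Part (a).** The variable $|Px|^2$ has law $\chi_k^2$ on the tail and $\beta\chi^2_k$ on the head. By (11), the midpoint threshold is $\frac12(1+\beta+o(1))c^2k$. Predict "tail" below it. By (11) and the $\chi^2$ tail bounds, both class-wise errors are $e^{-\Omega(k)}$.

**A uniform convergence bound.** Fix $L$, $M$ and a ramp loss, meaning a Lipschitz function that is constant on each side of a bounded interval. Take $m$ samples from a centered Gaussian on $\mathbb R^r$ with covariance at most $\beta I$, where $r\to\infty$ and $r=o(m)$. We claim that the empirical and expected losses differ by $o(1)$, uniformly over depth-$L$ networks with $\|f\|\le M$.

We may restrict to the ball of radius $r_0=2\sqrt{\beta r}$, whose complement has expected and empirical mass $o(1)$. Let $\mathcal G_1$ be the linear functions of norm at most one. Let $\mathcal G_{l+1}$ be the symmetric convex hull of
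$$\{\sigma(g+b)-\sigma(b):\ g\in\mathcal G_l,\ |b|\le r_0\}.$$
All these functions are bounded by $r_0$ on the ball, so larger biases add nothing. The recursion in Lemma 1 shows that $f-f(0)\in\|f\|\mathcal G_L$.

By the contraction inequality [12], the Rademacher averages satisfy $\mathfrak R(\mathcal G_{l+1})\le C\big(\mathfrak R(\mathcal G_l)+r_0/\sqrt m\big)$, and $\mathfrak R(\mathcal G_1)\le r_0/\sqrt m$. So $\mathfrak R(\mathcal G_L)=o(1)$. The constant $f(0)$ can be clipped to size $O(r_0)$ without changing the ramp loss on the ball. One more contraction and symmetrization prove the claim.

**Part (b).** Let $v_1,\dots,v_k$ be an orthonormal basis of the range of $UP$. The function $h(y)=\frac1k\sum_l|\langle v_l,y\rangle|$ is a network with $2k$ units and $\|h\|=2$. By (11), Gaussian concentration and $\log N=o(k)$,
$$h(Qx_i)=c\sqrt{2/\pi}+o(1),\qquad h(Qz_j)=c\sqrt{2\beta/\pi}+o(1)$$
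for all training examples. A shifted constant multiple of $h$ is thus feasible for (MM). So every minimizer has $\|f\|\le M$ for a constant $M$.

Since $f$ is $M$-Lipschitz, (11) gives $f(Qx)=\tilde f(Px)+o(1)$ on the ball in (11). Here $\tilde f(y)=f(cUy)$ is a network on the fixed $k$-dimensional range of $P$, with $\|\tilde f\|\le M$. Its training margins are at least $\gamma-o(1)$, where $\gamma=\min(\gamma_+,\gamma_-)$.

Apply the uniform convergence bound to each class, with $r=k$ and a ramp that falls from one to zero between margins $\gamma/4$ and $\gamma/2$. The empirical loss is zero. So $\tilde f$ has test margin above $\gamma/4$ with probability $1-o(1)$ in each class, and $f\circ Q$ has balanced error $o(1)$.

**Part (c).** Define $h$ using an orthonormal basis of the range of $P$. As in (b), every minimizer on the raw inputs has $\|f\|=O(1)$. Apply the uniform convergence bound to each class with $r=d$. ∎
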